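\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,framed,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{Distributed Random Walks Without Counting Visits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling the endpoint of a random walk is a basic task in distributed
computing. Das Sarma, Nanongkai, Pandurangan and Tetali showed that, in the
$\mathcal{CONGEST}$ model on a connected, undirected, unweighted $n$-node
network of diameter $D$, the endpoint of an $\ell$-step walk can be sampled
exactly in $\tilde O(\sqrt{\ell D})$ rounds with high probability. They stitch
together short walks prepared in advance, and the hard part of their proof is
to show that no node runs out of short walks.

We give a short, self-contained proof of this result by changing the stitching
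so that running out does no harm. Each node prepares as many short walks as it
has neighbors, and tells the source the name of one neighbor with each walk
that is used. When a node has no walks left, the source knows all its neighbors
and can simulate a step from it without communication. The time spent on
stitching is then bounded deterministically, and no estimate on visits or
return probabilities is needed. For every $\ell$, the algorithm returns an
exact sample and, with probability at least $1-1/n$, takes
$O(\sqrt{\ell D\log n})$ rounds.
\end{abstract}

\section{Introduction}

Many network algorithms choose a random node by running a random walk. Passing
a token along the walk costs one round per step. The main theorem of Das Sarma,
Nanongkai, Pandurangan and Tetali~\cite[Theorem~3.6]{DNPT} is that the endpoint
of an $\ell$-step walk can be sampled in only $\tilde O(\sqrt{\ell D})$ rounds,
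where $D$ is the diameter and $\tilde O$ suppresses factors polylogarithmic in
the number of nodes. In this paper we prove that theorem with a simpler
algorithm and a much shorter analysis.

\subsection{Distributed Computing}

We use the $\mathcal{CONGEST}$ model~\cite{Peleg}, as does~\cite{DNPT}. The
network is a connected, undirected, unweighted simple graph $G=(V,E)$ with
$n\ge2$ nodes. Nodes have distinct $O(\log n)$-bit IDs and know the IDs of
their neighbors. They start together and work in synchronous rounds. In one
round, each edge carries $O(\log n)$ bits in each direction. Local computation
and private random choices are free.

The algorithm of~\cite{DNPT} takes as input a parameter computed from $n$, $D$
and $\ell$. We likewise give these three numbers to all nodes;
Section~\ref{sec:unknown} shows that $\ell$ is enough. The only distributed
tools in our proof are the standard ones: in $O(D)$ rounds one can build a
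breadth-first search (BFS) tree, broadcast a message from its root, send a
constant number of messages to the root, or tell the root whether any node has
raised a flag.

\subsection{Problems}

Let $P$ be the transition matrix of the simple random walk, so that
$P(u,w)=1/\deg(u)$ if $u$ and $w$ are adjacent and $P(u,w)=0$ otherwise. We
keep the problem names of~\cite{DNPT}.

\paragraph{One random walk, destination outputs source (1-RW-DoS)}
Given a source $s$ and a length $\ell\ge1$, exactly one node must output the ID
of $s$. For every $z\in V$, that node must be $z$ with probability exactly
$P^\ell(s,z)$.

\paragraph{Variations}
In 1-RW-SoD the source outputs the ID of the destination. In $k$-RW-DoS and
$k$-RW-SoD there are $k$ sources, possibly repeated, and the $k$ destinations
must be independent.

\subsection{Motivation}

There is an easy reason to expect the bound $\sqrt{\ell D}$. All nodes $v$ can
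simultaneously prepare $\deg(v)$ walks of length $\lambda$ in
$\tilde O(\lambda)$ rounds. A long walk consists of $\ell/\lambda$ short ones,
and each can be located in $O(D)$ rounds. The two costs balance at
$\lambda=\sqrt{\ell D}$.

The difficulty is that the long walk may need more than $\deg(v)$ short walks
from some node $v$. In~\cite{DNPT} this is overcome in three steps. First, a
heat kernel estimate of Lyons~\cite{Lyons} is used to prove the Random Walk
Visits Lemma: for $\ell=O(m^2)$, where $m=|E|$, the walk is unlikely to visit
any $v$ more than $\tilde O(\deg(v)\sqrt\ell)$ times. Second, the short walks
are given random lengths, and a comparison argument shows that only about a
$1/\lambda$ fraction of the visits are stitching points. Third, a separate
routine supplies new short walks if a node runs out nevertheless. Our aim is to
do without all three steps.

\medskip\noindent\textbf{Notation:} Logarithms are to base $2$. An \emph{arc}
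is an edge together with a direction, so there are $2m\le n^2$ arcs.

\subsection{Our Results}

\paragraph{A short proof of the $\tilde O(\sqrt{\ell D})$ bound}
In the model above we solve 1-RW-DoS, for every $\ell$, in
$O(\sqrt{\ell D\log n})$ rounds with probability at least $1-1/n$
(Theorem~\ref{thm:main}). As in~\cite{DNPT}, the algorithm is Las Vegas: it
always terminates and its output has exactly the required distribution. For
comparison, the analysis in~\cite{DNPT} gives $O(\sqrt{\ell D}\log^4n)$ rounds.

The new ingredient is to let the source do all the stitching, and to have it
learn the $i$-th neighbor of $v$ when it uses the $i$-th short walk of $v$. This
adds one short message to a lookup that costs $O(D)$ rounds anyway. At every
node the source then has either an unused short walk or the complete list of
neighbors, so it is never stuck.

\paragraph{Remarks}
The same algorithm solves 1-RW-SoD. It extends to $k$ walks in
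$\tilde O(\sqrt{k\ell D}+kD)$ rounds with probability at least $1-1/n$, which
is $\tilde O(\sqrt{k\ell D})$ when $kD\le\ell$ (Section~\ref{sec:many}). We do
not reprove the other extensions or the applications in~\cite{DNPT}.

\subsection{Related Work}

Stitching short walks goes back to the streaming algorithm of Das Sarma,
Gollapudi and Panigrahy~\cite{DGP}, which samples additional edges to move on
from nodes whose short walks are spent. Das Sarma, Nanongkai and
Pandurangan~\cite{DNP} brought stitching to distributed networks and obtained
$\tilde O(\ell^{2/3}D^{1/3})$ rounds. The closest work is~\cite{DNPT}. We take
from it the two-phase plan, the use of a BFS tree for lookups, and our Phase~1:
$\deg(v)$ coupons per node, priority for the smallest counter, and the bound on
congestion by stationarity. Later stitching algorithms of Das Sarma, Molla and
Pandurangan~\cite{DMP1,DMP2} retain the random lengths of~\cite{DNPT}. We know
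of no earlier proof of the $\tilde O(\sqrt{\ell D})$ bound that avoids bounding
visits. Nanongkai, Das Sarma and Pandurangan~\cite{NDP} give an
$\Omega(\sqrt{\ell D})$ lower bound for $D\le\ell\le(n/(D^3\log n))^{1/4}$, in a
model that allows parallel edges.

Keeping whole neighborhoods for some nodes and random samples for the others is
a known idea in streaming. Jin~\cite{Jin} stores all edges at nodes of low
degree. Chen, Kol, Paramonov, Saxena, Song and Yu~\cite{CKPSSY} store all edges
leaving nodes to which the walk tends to return quickly. Both choose these nodes
before the walk is simulated, and then prove that the samples at the other nodes
are unlikely to run out. In our algorithm a neighborhood is acquired through the
use of the samples, so no such estimate is required. The two probabilistic
devices below, deferred decisions and the $1/j!$ tail bound familiar from balls
and bins, are textbook material~\cite{MU}; we write both out.

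\section{Algorithm for 1-RW-DoS}\label{sec:algorithm}

The algorithm has an integer parameter $\lambda$ with $1\le\lambda\le n^3$. Put
$b=\lceil6\log n\rceil$. Each node $v$ numbers its neighbors
$1,\dots,\deg(v)$, and the nodes build a BFS tree $T$ rooted at $s$.

In Phase~1, each node $v$ sends \emph{coupons} $(v,1),\dots,(v,\deg(v))$ on
independent random walks of length $\lambda$. The message $(v,i,t)$ represents
the $t$-th step of coupon $(v,i)$, and we call $t$ its \emph{counter}.

In Phase~2, the source simulates the long walk in its own memory. It keeps the
current position $x$, the number $r$ of remaining steps, and a list $L(v)$,
initially empty, of the known neighbors of each node $v$. Call $v$
\emph{learned} once the source has been told $\deg(v)$ and $|L(v)|=\deg(v)$.

\begin{framed}
\noindent\textbf{Algorithm} \textsc{Stitch-And-Learn}$(s,\ell,\lambda)$

\medskip\noindent\textbf{Phase 1: Prepare short walks.}
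\begin{enumerate}
\item Each node $v$ acts as if it had received $(v,i,0)$ for
$i=1,\dots,\deg(v)$.
\item A node that receives $(v,i,t)$ stores it. If $t<\lambda$, the node also
puts $(v,i,t+1)$ in the queue of a uniformly random outgoing arc.
\item In each round, every arc with a nonempty queue delivers one message of
smallest counter.
\item After every $b\lambda$ such rounds, forwarding pauses for $O(D)$ rounds
while $s$ uses $T$ to find out and announce whether all queues are empty. If
they are, Phase~1 ends.
\end{enumerate}

\noindent\textbf{Phase 2: Stitch at the source.}
The source sets $x\gets s$ and $r\gets\ell$. While $r>0$, it does one of the
following.
\begin{itemize}
\item \emph{Local step, if $x$ is learned.} Replace $x$ by a uniformly random
member of $L(x)$ and set $r\gets r-1$.
\item \emph{Query, if $x$ is not learned.} Let $i=|L(x)|+1$ and
$t=\min(\lambda,r)$, and broadcast $(x,i,t)$ on $T$. Node $x$ sends back its
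degree and the ID of its $i$-th neighbor. The node $y$ that stores $(x,i,t)$
sends back its own ID. Append the neighbor to $L(x)$, and then set $x\gets y$
and $r\gets r-t$.
\end{itemize}
Finally, $s$ broadcasts $(s,x)$, and node $x$ outputs the ID of $s$.
\end{framed}

If $x$ is not learned then $|L(x)|<\deg(x)$, so the coupon $(x,i)$ requested by
a query exists. The query lengthens $L(x)$, so \emph{no coupon is queried
twice}. All messages have $O(\log n)$ bits, because $\lambda\le n^3$ and $r$
stays at the source.

\section{Analysis of \textsc{Stitch-And-Learn}}

The analysis has three parts. We state them first, deduce the theorem, and then
prove them in turn.

\begin{lemma}\label{lem:correct}
\textsc{Stitch-And-Learn} always terminates, and each node $z$ is the one that
outputs the ID of $s$ with probability $P^\ell(s,z)$.
\end{lemma}

\begin{lemma}\label{lem:one}
With probability at least $1-1/n$, Phase~1 takes $O(\lambda\log n+D)$ rounds.
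\end{lemma}

\begin{lemma}\label{lem:two}
Phase~2 always takes $O\bigl(D\cdot\min(\lceil\ell/\lambda\rceil,2m)\bigr)$
rounds.
\end{lemma}

\begin{theorem}\label{thm:main}
On every connected, undirected, unweighted $\mathcal{CONGEST}$ network and for
every $\ell\ge1$, 1-RW-DoS can be solved exactly by an algorithm that always
terminates and, with probability at least $1-1/n$, takes
$O(\sqrt{\ell D\log n})$ rounds.
\end{theorem}

\begin{proof}
Let $B=\sqrt{\ell D\log n}$. If $\ell\le D\log n$, pass a token for $\ell\le B$
steps. Otherwise $D\log n<B$, and we run \textsc{Stitch-And-Learn} with
\[
\lambda=\min\Bigl(\bigl\lceil\sqrt{\ell D/\log n}\,\bigr\rceil,\ n^3\Bigr).
\]
Lemma~\ref{lem:correct} gives correctness. By Lemma~\ref{lem:one}, building $T$
and running Phase~1 take $O(\lambda\log n+D)=O(B)$ rounds with probability at
least $1-1/n$. By Lemma~\ref{lem:two}, Phase~2 takes
$O(\ell D/\lambda+D)=O(B)$ rounds if $\lambda<n^3$, and
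$O(mD)=O(\lambda)=O(B)$ rounds if $\lambda=n^3$.
\end{proof}

\subsection{Correctness (Proof of Lemma~\ref{lem:correct})}

Phase~1 ends, because it has $2m\lambda$ messages to deliver and delivers at
least one in each forwarding round until none is left. Let $W_{v,i}(t)$ be the
node that stores $(v,i,t)$. Waiting in a queue changes when a coupon moves but
not where it goes. Hence the trajectories $W_{v,i}$ are independent random
walks of length $\lambda$, with $W_{v,i}(0)=v$.

Phase~2 ends within $\ell$ iterations, because each one decreases $r$. Let
$(x_j,r_j)$ be the value of $(x,r)$ after $j$ iterations, held constant once
$r=0$. Let the \emph{history} $H_j$ consist of the source's random choices in
these iterations and the entire trajectories of the coupons queried in them.

Fix a possible value $h$ of $H_j$ with $r_j>0$. It determines $x_j$, $r_j$ and
all the lists. It therefore determines the type of the next iteration and the
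number $t=r_j-r_{j+1}$ of steps made in it. We claim that, given $H_j=h$, the
position $x_{j+1}$ has distribution $P^t(x_j,\cdot)$.
\begin{itemize}
\item For a local step, this holds because $t=1$ and $L(x_j)$ lists each
neighbor of $x_j$ once.
\item For a query, $h$ determines the coupon $(x_j,i)$, and this coupon does
not occur in $h$. Whether $H_j=h$ can be decided from the source's random
choices and the trajectories of the coupons that do occur in $h$. This event is
thus independent of the trajectory of $(x_j,i)$, whose position at time $t$ is
$x_{j+1}$.
\end{itemize}
Consequently, for every node $z$,
\[
\E\bigl[P^{r_{j+1}}(x_{j+1},z)\bigm|H_j=h\bigr]
=\sum_y P^t(x_j,y)\,P^{r_j-t}(y,z)=P^{r_j}(x_j,z).
\]
The two ends are trivially equal when $r_j=0$. So $\E[P^{r_j}(x_j,z)]$ does not
depend on $j$. It equals $P^\ell(s,z)$ at $j=0$, and it equals
$\Pr[x_\ell=z]$ at $j=\ell$, since $r_\ell=0$. \qed

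\subsection{Analysis of Phase 1 (Proof of Lemma~\ref{lem:one})}

Fix an arc $(u,w)$ and a step $t\in\{1,\dots,\lambda\}$. Let $p_c$ be the
probability that coupon $c$ uses this arc for its $t$-th step. Since
$\sum_v\deg(v)P(v,y)=\deg(y)$ for every $y$, we have
\[
\sum_c p_c=\frac1{\deg(u)}\sum_v\deg(v)P^{t-1}(v,u)=1.
\]
The coupons are independent. So the probability that more than $b$ of them use
this arc for their $t$-th step is at most
\[
\sum_{|S|=b+1}\ \prod_{c\in S}p_c
\le\frac{(\sum_c p_c)^{b+1}}{(b+1)!}=\frac1{(b+1)!}\le2^{-b}\le n^{-6},
\]
where $S$ ranges over sets of coupons. There are $2m\lambda\le n^5$ choices of
arc and step. Hence, with probability at least $1-1/n$, no arc ever has to
carry more than $b$ messages with the same counter.

On this event, every coupon has made at least $t$ steps after $bt$ forwarding
rounds, for each $t\le\lambda$. Indeed, suppose this holds for $t-1$. After
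round $b(t-1)$, all undelivered messages with counter $t$ are already in their
queues, and no smaller counter remains. Each queue holds at most $b$ of these
messages, so it delivers them in the next $b$ rounds. Taking $t=\lambda$, we see
that all queues are empty at the first pause. \qed

\subsection{Worst-case bound of Phase 2 (Proof of Lemma~\ref{lem:two})}

Local steps use no rounds. A query consists of one broadcast and two replies,
so it takes $O(D)$ rounds, as does the final broadcast. Every query except
possibly the last decreases $r$ by $\lambda$, so there are at most
$\lceil\ell/\lambda\rceil$ queries. No coupon is queried twice, so there are
also at most $2m$. \qed

\section{Variations, Extensions, and Generalizations}

The proof of Theorem~\ref{thm:main} is complete. This section records two
by-products.

\subsection{Computing $k$ Random Walks}\label{sec:many}

Phase~2 never uses the fact that the simulated walk starts at the root of $T$.
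One node can therefore simulate several walks.

\begin{theorem}\label{thm:many}
In the setting of Theorem~\ref{thm:main}, with $k$ known to all nodes,
$k$-RW-DoS and $k$-RW-SoD can be solved exactly, in
$\tilde O(\sqrt{k\ell D}+kD)$ rounds with probability at least $1-1/n$.
\end{theorem}

\begin{proof}
Find the node of smallest ID by flooding for $D$ rounds, root $T$ there, and
send it the $k$ sources in $O(kD)$ rounds. Run Phase~1 once, with
$\lambda=\min(\lceil\sqrt{k\ell D}\,\rceil,n^3)$. The root then runs Phase~2
from each source in turn, \emph{keeping its lists} from one walk to the next.
After each walk it broadcasts the source and the destination.

No coupon is queried twice, so the proof of Lemma~\ref{lem:correct} applies to
each walk conditionally on the history of the earlier ones. The destinations
are therefore independent and correctly distributed. There are at most
$\min(k\lceil\ell/\lambda\rceil,2m)$ queries. They take
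$O(k\ell D/\lambda+kD)$ rounds if $\lambda<n^3$, and $O(mD)=O(\lambda)$ rounds
otherwise. Lemma~\ref{lem:one} completes the bound.
\end{proof}

The $k$-walk algorithm of~\cite{DNPT} uses stitching only when $kD\le\ell$. In
that range Theorem~\ref{thm:many} gives the bound stated there,
$\tilde O(\sqrt{k\ell D})$. For larger $k$ our bound is weaker than the stated
one.

\paragraph{Remark}
Avoiding the Random Walk Visits Lemma has a further benefit here. Its $k$-walk
form in~\cite{DNPT} bounds the total number of visits to a node $y$ by
$O(\deg(y)\sqrt{k\ell}\log n+k)$, and this fails for large $k$. On the
$n$-cycle, start $k=n$ walks of length $\ell=n$ at $y$. Each visits $y$ at most
$n+1$ times, and $\mu\ge\sum_{j\le n/2}\binom{2j}{j}4^{-j}=\Omega(\sqrt n)$
times in expectation. The total has mean $n\mu$ and variance at most
$n(n+1)\mu$. By Chebyshev's inequality it is $\Omega(n^{3/2})$ with probability
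$1-o(1)$, whereas the stated bound is $O(n\log n)$. This example does not affect
the single-walk theorem of~\cite{DNPT}, which uses only $k=1$.

\subsection{Unknown Size and Diameter}\label{sec:unknown}

Theorem~\ref{thm:main} remains true if the nodes are given $\ell$ but not $n$
or $D$. The source starts the usual BFS construction with acknowledgments. In
$O(D)$ rounds this tells it $n$ and the depth $d\le D$ of the tree. All nodes
abandon the construction if it is still running after round $\ell$. In that case
$\ell=O(D)$, and passing a token takes $\ell=O(\sqrt{\ell D})$ further rounds.
Otherwise the construction has taken $O(\min(\ell,D))$ rounds. The source then
broadcasts $n$, $d$ and a starting round, and the nodes proceed with $d$ in
place of $D$. This is valid because the proof uses only that $D$ lies between
the depth of $T$ and $n$.

\section{Concluding Remarks}

The number $\deg(v)$ plays two roles in our proof. It is proportional to the
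stationary probability of $v$, which keeps Phase~1 fast. It is also the length
of the adjacency list of $v$, which lets Phase~2 continue when the coupons of
$v$ are gone. These two facts suffice for the $\tilde O(\sqrt{\ell D})$ bound.

The algorithm does use local resources that the model does not charge for.
Nodes remember the coupons that pass through them, and the source may make up
to $\ell$ local steps. Those steps are known only to the source. Our argument
therefore does not by itself solve the variation in~\cite{DNPT} in which every
node must learn all its positions in the walk. It would be interesting to find
an equally short treatment of that problem.

\begin{thebibliography}{99}

\bibitem{CKPSSY}
L.~Chen, G.~Kol, D.~Paramonov, R.~R. Saxena, Z.~Song and H.~Yu.
Near-optimal two-pass streaming algorithm for sampling random walks over
directed graphs. In \emph{ICALP}, 2021. arXiv:2102.11251.

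\bibitem{DGP}
A.~Das Sarma, S.~Gollapudi and R.~Panigrahy.
Estimating PageRank on graph streams. \emph{J. ACM} 58(3), 2011.
Preliminary version in \emph{PODS}, 2008.

\bibitem{DMP1}
A.~Das Sarma, A.~R. Molla and G.~Pandurangan.
Near-optimal random walk sampling in distributed networks.
In \emph{INFOCOM}, 2012. arXiv:1201.1363.

\bibitem{DMP2}
A.~Das Sarma, A.~R. Molla and G.~Pandurangan.
Fast distributed computation in dynamic networks via random walks.
In \emph{DISC}, 2012. arXiv:1205.5525.

\bibitem{DNP}
A.~Das Sarma, D.~Nanongkai and G.~Pandurangan.
Fast distributed random walks. In \emph{PODC}, 2009.

\bibitem{DNPT}
A.~Das Sarma, D.~Nanongkai, G.~Pandurangan and P.~Tetali.
Distributed random walks. \emph{J. ACM} 60(1), 2013. arXiv:1302.4544.
Preliminary version in \emph{PODC}, 2010, arXiv:0911.3195.

\bibitem{Jin}
C.~Jin.
Simulating random walks on graphs in the streaming model.
In \emph{ITCS}, 2019. arXiv:1811.08205.

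\bibitem{Lyons}
R.~Lyons.
Asymptotic enumeration of spanning trees.
\emph{Combin. Probab. Comput.} 14(4), 2005.

\bibitem{MU}
M.~Mitzenmacher and E.~Upfal.
\emph{Probability and Computing}. Cambridge University Press, 2005.

\bibitem{NDP}
D.~Nanongkai, A.~Das Sarma and G.~Pandurangan.
A tight unconditional lower bound on distributed random walk computation.
In \emph{PODC}, 2011. arXiv:1102.2906.

\bibitem{Peleg}
D.~Peleg.
\emph{Distributed Computing: A Locality-Sensitive Approach}. SIAM, 2000.

\end{thebibliography}

\end{document}
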